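# A Square-root Law for Negative Sampling in Entity-level Private Relational Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational learning contrasts each observed relation with $k$ randomly drawn negative entities. In the entity-level DP-SGD of Huang et al. (2025), the required noise grows linearly in $k$, and the tightness of their amplification bound was left open. We determine how far this dependence can be improved. With uniform negatives it cannot be improved. If the sampler may withhold a $\beta$ fraction of the entities from the negative pool, the optimal dependence is $\Theta(\min\{k,\sqrt{k/\beta}\})$, for fixed privacy parameters and $k$ up to the order of the square root of the number of entities. The lower bound covers adaptive and content-dependent samplers. The upper bound holds for every loss and protects every entity. It comes from a polynomial-time sampler that retires the entities which the gradients have exposed most. Each entity's exposure depends on the private data of all the others, and we prove that the retirement decisions nevertheless cost little privacy.

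## 1 Introduction

Encoders for relational data are usually trained on tuples made of one positive edge and $k$ negative entities. More negatives give a more informative contrast. Under entity-level differential privacy (DP) they also carry a cost, because an entity's attributes enter the gradient whenever it is drawn.

Huang et al. [1] quantified this cost. Suppose a mini-batch has $b$ tuples, with negatives drawn without replacement from $n$ entities. Their amplification bound charges each entity a sampling rate of about $kb/n$ for its role as a negative. Over $T$ iterations with noise multiplier $\sigma$, the resulting Rényi loss is of order at least $T(kb/n)^2/\sigma^2$. They list the tightness of the bound as an open question.

The bound charges each of the $k$ negatives for the entire gradient of its tuple. One clipped vector, however, cannot correlate strongly with each of $k$ nearly independent inputs. We show that the bound can be divided by $k$ for the *average* entity.

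Turning this into a guarantee for *every* entity raises two difficulties: a) **moving targets**: which entities are exposed depends on the model, and removing them can expose others; and b) **private costs**: the exposure of one entity depends on the other entities, so a decision to remove it leaks information about them.

Our contributions are as follows.

- We prove that every sampler whose negatives are roughly uniform on all but $\beta n$ entities has Rényi loss at least of order
$$\frac{T}{\sigma^2}\Big(\frac bn\Big)^2\frac{k^2}{1+\beta k}.\tag{1}$$
The case $\beta=0$ shows that the $k^2$ dependence in [1] is real.
- We prove an amplification bound that scales with a quantity we call *exposure*, whose average over entities is at most $1/k$.
- We give a sampler that attains (1). For constant $\beta$, it allows order $k$ times as many iterations as uniform sampling under the same budget.

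## 2 Related Works

**Private Relational and Contrastive Learning.** The closest work is [1], which builds on amplification by subsampling [2, 3, 4]. Kong et al. [5] clip pairwise terms and exploit bounded similarity scores. Li et al. [6] confine comparisons to disjoint groups and charge each record the sensitivity of its whole group. Aden-Ali et al. [7] and Bobocea and Smith [8] enforce degree bounds privately, which addresses the positive edges. We know of no earlier guarantee with noise sublinear in $k$ for arbitrary tuple losses.

**Private U-statistics.** The expected gradient is a U-statistic of degree $k$ in the negatives. Chaudhuri et al. [9] reweight tuples using local Hájek projections, and prove an error lower bound linear in $k$ for the unmodified parameter. Our exposure is the squared norm of such a projection in a kernel feature space. The bound on its average is a finite-population form of Hoeffding's variance inequality [10]. We do not assume that the projections are concentrated.

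**Individual Privacy Accounting.** Feldman and Zrnic [11] drop a record when its budget is spent. Their individual cost is a supremum over the rest of the dataset, which for a general tuple loss can be maximal for every entity at once. A filter for the actual, per-instance costs is posed as an open problem in [12], and we construct one for negative sampling. We also borrow the idea of joint differential privacy [13], removal in proportion to a score from robust statistics [14], and kernel two-sample statistics [15].

## 3 Preliminary

**Entity-level Rényi DP.** Let $\mathcal G=(\mathcal V,\mathcal E,X)$ be a graph with node attributes $x_v$. Given public numbers $n,m,K\ge1$, call $\mathcal G$ *admissible* if $n\le|\mathcal V|\le2n$, $|\mathcal E|\le m$, and all degrees are at most $K$. Write
$$\Psi_\alpha(P\|Q)=\mathbb E_Q(P/Q)^\alpha,\qquad \Psi^*_\alpha(P,Q)=\max\{\Psi_\alpha(P\|Q),\Psi_\alpha(Q\|P)\}.$$

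**Definition 3.1.** An algorithm is $(\alpha,\varepsilon)$-RDP if, for every admissible $\mathcal G$ and node $u$, its output laws $P$ on $\mathcal G$ and $Q$ on $\mathcal G-u$ satisfy $\log\Psi^*_\alpha(P,Q)\le(\alpha-1)\varepsilon$.

For $\alpha>1$, $\Psi_\alpha$ is jointly convex, nondecreasing in $\alpha$, and nonincreasing under post-processing. Moreover $\mathrm{KL}(P\|Q)\le\frac1{\alpha-1}\log\Psi_\alpha(P\|Q)$ [16].

**Relational DP-SGD.** A tuple consists of an edge $e$ and a set $A$ of $k$ negatives. Its clipped gradient $\mathbf g_\Theta(e,A)$ has norm at most 1. It depends on $\Theta$, on the attributes of the nodes in $e\cup A$, and possibly on fresh randomness, such as which end of $e$ is paired with each negative. We use this fixed clipping threshold throughout, as in Appendix C of [1]. Iteration $t$ releases
$$\tilde{\mathbf g}_t=\sum_{(e,A)\in\mathcal B_t}\mathbf g_{\Theta_t}(e,A)+\mathcal N(0,\sigma^2\mathbf I),$$
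and $\Theta_{t+1}$ is a function of the releases so far.

**Cardinality-dependent Sampling.** Fix a public rate $\gamma$ and a batch cap $b$ with $\gamma m\le b\le n/(4k)$. For a *pool* $S\subseteq\mathcal V$, the procedure $\mathrm{SAMPLE}(\mathcal G,S)$ has two stages.

1. Select each edge independently with probability $\gamma$. If more than $b$ are selected, keep a uniformly random $b$ of them.
2. Give the kept edges uniformly random disjoint $k$-subsets of $S$ as negatives.

With $S=\mathcal V$ this is the sampler of [1], with a cap added so that the second stage is always possible. Their bound is expressed through
$$\Lambda_\alpha(\Gamma,s)=\Psi_\alpha\big((1-\Gamma)\mathcal N(0,s^2)+\Gamma\mathcal N(1,s^2)\,\big\|\,\mathcal N(0,s^2)\big),$$
at a rate $\Gamma\approx K\gamma+kb/n$.

## 4 Problem Formulation and Main Results

We ask how much privacy can be gained while keeping the negatives close to uniform. Fix $\beta\in[0,1/4]$.

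**Definition 4.1 ($\beta$-uniform sampler).** In each iteration, the sampler chooses positive edges, using each edge with probability at least $\gamma/2$. For each chosen edge it picks a pool $S$ with $|S|\ge|\mathcal V|-\beta n$. These choices may depend arbitrarily on the graph and the past. Conditionally on them and on the past, the edge's set $A$ of at most $k$ negatives satisfies, for distinct $v,w\in S$,
$$\text{(U1)}\quad\mathbb P(v\in A)\ge\frac k{2n},\qquad\qquad\text{(U2)}\quad\mathbb P(w\in A\mid v\in A)\le\frac{2k}n.$$

### 4.1 A Lower Bound for Coupled Sampling

**Theorem 4.1.** *Suppose some admissible graph has $m$ edges. There is a linear loss such that, if DP-SGD with a $\beta$-uniform sampler is $(\alpha,\varepsilon)$-RDP for some $\alpha>1$, then*
$$\varepsilon\ge\frac{T}{128\,\sigma^2}\Big(\frac{\gamma m}n\Big)^2\frac{k^2}{D},\qquad D=1+4\beta k.$$
*Without (U2), the bound holds with $D=k$. If the sampler ignores the attributes and the released gradients, it holds with $D=1$.*

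The proof is in Appendix A. It uses only $\sum_t\tilde{\mathbf g}_t$, so it also applies to the last iterate of SGD with a constant step size. The case $D=1$ shows that any improvement on $k^2$ requires a sampler that looks at the data or the gradients.

### 4.2 Exposure and an Optimal Sampler

**Exposure.** On the unit ball, consider the positive semidefinite kernel
$$\kappa(y,y')=\frac{e^{7\langle y,y'\rangle/\sigma^2}-1}{e^{7/\sigma^2}-1}=\langle\varphi(y),\varphi(y')\rangle .$$
Its feature map satisfies $\|\varphi(y)\|\le1$. Pad $\mathcal E$ to a list $\bar{\mathcal E}$ of length $m$ with blank edges, whose gradients are zero. For $v\in S$ and a uniform $k$-subset $A$ of $S$, define
$$a_v(e)=\mathbb E[\varphi(\mathbf g_\Theta(e,A))\mid v\in A]-\mathbb E\,\varphi(\mathbf g_\Theta(e,A)),\qquad I_v(\Theta,S)=\frac1m\sum_{e\in\bar{\mathcal E}}\|a_v(e)\|^2 .$$
The exposure $I_v\in[0,4]$ measures how much the presence of $v$ changes the distribution of a tuple's gradient.

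Below, $c,c_0,c_1,c_2$ are absolute constants, with $c_0$ sufficiently large. Put $\zeta=\sigma^{-2}e^{13K^2/\sigma^2}$, so that $\zeta\le3/\sigma^2$ when $\sigma\ge4K$.

**Assumption 4.1.** We have $\alpha\ge2$, $k\ge2$, and
$$n\ge c_0\alpha k^2,\qquad m\ge Kn/\sqrt k,\qquad\Lambda_{6\alpha}\big(2kb/n,\ \sigma/(2K)\big)\le2.$$

The second inequality gives $K\gamma\le\sqrt k\,b/n$, so the negatives are the dominant cost. The third says that a single iteration has a bounded moment under the usual accounting. It holds whenever $\sigma\ge11\alpha K$, and for every $\sigma$ once $kb/n$ is small enough. From here on, we assume Assumption 4.1 and that $\mathcal G$ is admissible.

**Proposition 4.1 (Amplification by low exposure).** *Fix $\Theta$ and a pool with $|S|\ge3n/4$.*

*(a) $\sum_{v\in S}I_v(\Theta,S)\le|S|/k$.*

*(b) Let $P,Q$ be the laws of one release under $\mathrm{SAMPLE}(\mathcal G,S)$ and $\mathrm{SAMPLE}(\mathcal G-u,S\setminus\{u\})$. Then*
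$$\log\Psi^*_\alpha(P,Q)\le c_1\alpha^2\zeta\Big[(K\gamma)^2+\mathbb 1\{u\in S\}\Big(\frac{kb}n\Big)^2\Big(I_u(\Theta,S)+\frac1k\Big)\Big].\tag{2}$$

The proof is in Appendix B. For the unmodified sampler ($S=\mathcal V$), the chain rule for KL now shows that the $T$-step KL loss, averaged over $u$, is $O(\zeta Tk(b/n)^2)$. Thus only an $O(1/k)$ fraction of the entities can have loss of order $\zeta Tk^2(b/n)^2$.

**Retiring Exposed Entities.** We divide training into epochs. After each epoch except the last, Algorithm 1 hands out *strikes*, favoring the exposed entities. An entity with $L$ strikes leaves the negative pool, while its positive edges stay in use.

> **Algorithm 1: Exposure Audit (AUDIT)**
>
> **Input:** graph $\mathcal G$, pool $S$, and the parameters $\Theta_t$ of one epoch.
>
> With probability $1/2$, return $\bot$. Otherwise repeat:
>
> 1. Draw $v\in S$, $e\in\bar{\mathcal E}$ and an iteration $t$ of the epoch, all uniformly.
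> 2. For $i=1,\dots,k$, independently draw uniform $k$-subsets $A_i,A_i'$ of $S$, with $A_i$ conditioned to contain $v$. Set $\xi_i=\frac12[\varphi(\mathbf g_{\Theta_t}(e,A_i))-\varphi(\mathbf g_{\Theta_t}(e,A'_i))]$.
> 3. With probability $Y=\frac1k+\frac1{k^2}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$, return $v$.

> **Algorithm 2: Relational DP-SGD with a Shrinking Negative Pool**
>
> **Input:** graph $\mathcal G$, fraction $\beta$, strike limit $L$, and a multiple $T$ of $J=1+\lfloor\beta k\rfloor$.
>
> Set $S\leftarrow\mathcal V$. For epochs $j=1,\dots,J$:
>
> 1. Run $T/J$ iterations of DP-SGD with $\mathrm{SAMPLE}(\mathcal G,S)$.
> 2. If $j<J$, call AUDIT $L\lfloor n/k\rfloor$ times. Each call that returns a node gives it one strike.
> 3. Remove from $S$ all nodes with at least $L$ strikes in total.
>
> **Output:** $\tilde{\mathbf g}_1,\dots,\tilde{\mathbf g}_T$.

The inner products are computed from $\kappa$, so $\varphi$ is never formed explicitly. Let $\bar I_v$ be the average of $I_v(\Theta_t,S)$ over the epoch, and set
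$$r_v=\frac1k+\Big(1-\frac1k\Big)\frac{\bar I_v}4,\qquad R=\sum_{v\in S}r_v.$$
By $k\ge2$ and Proposition 4.1(a),
$$\frac1k+\frac{\bar I_v}8\le r_v\le1,\qquad\frac{|S|}k\le R\le\frac{5|S|}{4k}.\tag{3}$$

**Proposition 4.2 (Privacy of the audit).** *Let $|S|\ge3n/4$, and let $P$ be the law of AUDIT on $(\mathcal G,S)$.*

*(a) $P(v)=r_v/(2R)$ for $v\in S$. A call uses at most $k^2$ tuple gradients in expectation.*

*(b) Let $Q$ be the law obtained by running AUDIT on $(\mathcal G-u,S\setminus\{u\})$ and relabeling the outcome $\bot$ as $u$ with probability $2P(u)$. Then $Q(u)=P(u)$ and $\Psi_\alpha^*(P,Q)\le1+c_2\alpha^2k^2/n^2$.*

The proof is in Appendix C. Combining the two propositions gives the main result, proved in Appendix D.

**Theorem 4.2.** *Let*
$$\rho=\zeta T\Big(\frac bn\Big)^2\frac{k^2}{1+\beta k},$$
*and let $L\ge c_0\alpha^2\rho$ be a positive integer. For every loss, Algorithm 2 has the following properties.*

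*(a) It is $(\alpha,\varepsilon)$-RDP with $\varepsilon\le c\,\alpha\,(\rho+L\beta k^2/n)$.*

*(b) It always retires at most $\beta n$ entities, and its sampler is $\beta$-uniform. The audits use at most $\beta Lnk^2$ tuple gradients in expectation.*

*(c) With probability at least $1-2ne^{-0.4L}$, every retired entity has $\sum\bar I_v>1$, where the sum is over the audited epochs that it spent in the pool.*

The sum in (c) averages to at most $\beta$ over all entities. So when $L\gg\log n$, only unusually exposed entities are retired. If there are none, the sampler remains uniform with high probability, and guarantee (a) still applies.

Taking $L=\lceil c_0\alpha^2\rho\rceil$ and comparing with Theorem 4.1 gives the exact order.

**Corollary 4.1.** *Fix $\alpha\ge2$. Suppose in addition that some admissible graph has $m$ edges, $\gamma m\ge1$, $b=\lceil\gamma m\rceil$, $\sigma\ge4K$, and $n\ge\beta k^2(\alpha^2+1/\rho)$. Then the smallest RDP parameter that a $\beta$-uniform sampler can guarantee for all losses is*
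$$\Theta_\alpha\Big(\frac T{\sigma^2}\Big(\frac bn\Big)^2\frac{k^2}{1+\beta k}\Big).$$

In this range, the noise needed for a budget $\varepsilon$ is therefore of order $\frac bn\sqrt{T/\varepsilon}\cdot\min\{k,\sqrt{k/\beta}\}$.

## 5 Conclusion

Noise linear in the number of negatives is necessary when the negatives are uniform. Withholding a constant fraction of the entities, chosen adaptively, reduces the dependence to a square root, and no sampler with roughly uniform marginals does better. Coupling the sampler to the data is what makes this gain possible.

## A Proof of Theorem 4.1

**The instance.** Take an admissible graph with $m$ edges and a set $\mathcal V_0$ of $z=\lfloor2\beta n\rfloor+1$ nodes. Give these nodes orthonormal attributes, and give all other nodes attribute zero. Use the loss $\sum_{v\in A}\langle\Theta,x_v\rangle$. If the nodes of $\mathcal V_0$ are isolated, this is, up to a constant, the hinge loss of a linear encoder with additive scores in its active region.

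The clipped gradient is
$$\mathbf g(e,A)=|A\cap\mathcal V_0|^{-1/2}\sum_{v\in A\cap\mathcal V_0}x_v,$$
interpreted as zero if the intersection is empty. Hence $\sum_{v\in\mathcal V_0}\langle\mathbf g,x_v\rangle=|A\cap\mathcal V_0|^{1/2}$.

**Some coordinate has a large mean.** Fix a tuple and condition as in Definition 4.1. Let $H=|A\cap S\cap\mathcal V_0|$. Since $|S\cap\mathcal V_0|\ge z/2$, (U1) gives $\mathbb EH\ge zk/(4n)$. By (U2),
$$\mathbb EH^2\le\big(1+(z-1)2k/n\big)\mathbb EH\le D\,\mathbb EH.$$
Without (U2), the bound $\mathbb EH^2\le D\,\mathbb EH$ holds with $D=k$, because $H\le k$. Hölder's inequality gives
$$\mathbb E\sqrt H\ge\frac{(\mathbb EH)^{3/2}}{(\mathbb EH^2)^{1/2}}\ge\frac{zk}{4n\sqrt D}.$$

The expected total number of tuples is at least $T\gamma m/2$. Put $F_v=\sum_t\langle\tilde{\mathbf g}_t,x_v\rangle$. Summing over tuples and averaging over $\mathcal V_0$, we find a node $u$ with
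$$\mathbb E_{\mathcal G}F_u\ge\frac{T\gamma mk}{8n\sqrt D}.\tag{4}$$

Suppose instead that the sampler ignores attributes and releases. By (U1), a tuple contains a uniformly random node of $\mathcal V$ with probability at least $k/(4n)$. Choose $u$ with the largest expected number of appearances, and take $\mathcal V_0=\{u\}$. This gives (4) with $D=1$.

**The test.** On $\mathcal G-u$, every clipped gradient is orthogonal to $x_u$, whatever the sampler does. Thus $F_u\sim\mathcal N(0,T\sigma^2)$ there. Apply the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$ with $f=sF_u$:
$$\varepsilon\ge\sup_s\Big(s\,\mathbb E_{\mathcal G}F_u-\frac{s^2T\sigma^2}2\Big)=\frac{(\mathbb E_{\mathcal G}F_u)^2}{2T\sigma^2}.$$
Substituting (4) finishes the proof. ∎

## B Proof of Proposition 4.1

**Proof idea.** We reveal all of the batch except the negatives of one tuple. The remaining divergence is controlled by a distance between kernel means, which we compare with the exposure.

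### B.1 A variance inequality

The following fact about the Johnson scheme is classical. We include a proof.

**Lemma B.1.** *Let $A\subseteq B$ be uniformly random nested subsets of an $N$-element set, of sizes $1\le i\le j$. Let $F$ be a centered Hilbert-valued function of one of them, and let $F'$ be its conditional expectation given the other. Then $\mathbb E\|F'\|^2\le(i/j)\,\mathbb E\|F\|^2$.*

*Proof.* It suffices to treat real functions. The two conditional expectations are adjoint, so we may take $F=F(A)$.

Let $M_h$ send a function on $h$-sets to the function $B\mapsto\sum_{A\subset B}F(A)$ on $(h+1)$-sets. Comparing entries gives
$$M_h^\top M_h=M_{h-1}M_{h-1}^\top+(N-2h)\mathbf I.$$
These maps and their transposes preserve the property of having sum zero. By induction, the squared norm of $M_h$ on such functions is at most $\sum_{s=1}^h(N-2s)=h(N-h-1)$.

Conditional expectation is $M_h/(h+1)$. With respect to the uniform probability measures, its squared norm on centered functions is therefore at most
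$$\frac{h(N-h-1)}{(h+1)(N-h)}\le\frac h{h+1}.$$
Multiply over $h=i,\dots,j-1$. ∎

With $(i,j)=(1,k)$, the lemma gives, for each edge,
$$\sum_{v\in S}\|a_v(e)\|^2\le|S|/k.\tag{5}$$
Averaging over $e$ proves part (a).

### B.2 Gaussian mixtures

**Notation.** Put $\tau=2\alpha$ and $\mathcal N_y=\mathcal N(y,\sigma^2\mathbf I)$. Let $E_y=d\mathcal N_y/d\mathcal N_0$, that is, $E_y(z)=\exp(\langle z,y\rangle/\sigma^2-\|y\|^2/(2\sigma^2))$.

**Lemma B.2.** *Let $P=\mathbb E[(1-\lambda)\mathcal N_y+\lambda\mathcal N_{y'}]$ and $Q=\mathbb E\,\mathcal N_y$, where $y,y'$ are random, $\|y-y'\|\le2K$, and $\lambda\le2kb/n$. Then*
$$\Psi_\tau^*(P,Q)\le1+\tau^2\|P/Q-1\|_{L^4(Q)}^2.$$

*Proof.* For the pair of laws defining $\Lambda$, the reverse moment is at most the forward moment [3]. Also, $\Lambda(\Gamma,s)$ is nondecreasing in $\Gamma$ by convexity and nonincreasing in $s$ by post-processing. Joint convexity and Assumption 4.1 therefore give $\Psi^*_{3\tau}(P,Q)\le2$.

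Put $U=P/Q$. For any $s\ge2$, expand $U^s$ and $U^{1-s}$ to second order at $U=1$. The linear terms have mean zero, so
$$\Psi_s^*(P,Q)\le1+\frac{s^2}2\max_{h\in\{s-2,\,-s-1\}}\mathbb E_Q\big[(U-1)^2\max\{1,U^h\}\big].\tag{6}$$
Take $s=\tau\ge4$. Both values of $2h$ lie in $[1-3\tau,3\tau]$, so $\mathbb E_Q\max\{1,U^{2h}\}\le1+\Psi^*_{3\tau}\le3$. Cauchy–Schwarz completes the proof. ∎

Nelson's inequality [17] states that the Ornstein–Uhlenbeck operator with correlation $\varrho=(h-1)^{-1/2}$ is a contraction from $L^2(\mathcal N_0)$ to $L^h(\mathcal N_0)$, for $h\ge2$. This operator sends $E_y$ to $E_{\varrho y}$, and $\mathbb E_{\mathcal N_0}E_yE_{y'}=e^{\langle y,y'\rangle/\sigma^2}$. Hence, for a finite signed measure $\nu$ of bounded support,
$$\Big\|\int E_y\,d\nu(y)\Big\|_{L^h(\mathcal N_0)}^2\le\iint e^{(h-1)\langle y,y'\rangle/\sigma^2}d\nu(y)\,d\nu(y').\tag{7}$$

**Lemma B.3.** *If $y,y'$ are random points of the unit ball, $q=\mathbb E\mathcal N_y$ and $p=\mathbb E\mathcal N_{y'}$, then*
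$$\|p/q-1\|^2_{L^4(q)}\le7\zeta\,\|\mathbb E\varphi(y')-\mathbb E\varphi(y)\|^2.$$

*Proof.* Let $\tilde p,\tilde q$ be the densities with respect to $\mathcal N_0$. Jensen's inequality gives $\tilde q(z)\ge\exp(\langle z,\mathbb Ey\rangle/\sigma^2-1/(2\sigma^2))$. Thus $\mathbb E_{\mathcal N_0}\tilde q^{-6}\le e^{21/\sigma^2}$, and by Cauchy–Schwarz,
$$\mathbb E_q(p/q-1)^4=\mathbb E_{\mathcal N_0}[(\tilde p-\tilde q)^4\tilde q^{-3}]\le e^{21/(2\sigma^2)}\|\tilde p-\tilde q\|_{L^8(\mathcal N_0)}^4.$$
Apply (7) with $h=8$ to the difference of the laws of $y'$ and $y$, which has total mass zero:
$$\|\tilde p-\tilde q\|_{L^8(\mathcal N_0)}^2\le(e^{7/\sigma^2}-1)\|\mathbb E\varphi(y')-\mathbb E\varphi(y)\|^2.$$
Finally, $e^{21/(4\sigma^2)}(e^{7/\sigma^2}-1)\le7\sigma^{-2}e^{13/\sigma^2}\le7\zeta$. ∎

### B.3 Proof of part (b)

Let $P^\circ$ be the law of the release when the edges at $u$ are deleted but the pool is still $S$.

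**Removing the positive edges.** Couple the edge selections for $P$ and $P^\circ$, and implement the cap with common random priorities. Draw $b$ disjoint negative sets in advance. Edges kept in both batches receive the same set, and the other edges receive sets unused in their own batch. The assignment does not look at the contents of the sets, so both batches have the correct law.

Let $d$ be the number of selected edges at $u$. It is independent of the $P^\circ$ batch, and $\mathbb P(d\ge1)\le\mathbb Ed\le K\gamma$. At most $d$ tuples are added and at most $d$ are displaced. The two sums thus differ by a vector $y$ with $\|y\|\le2d\le2K$.

Condition on the $P^\circ$ batch and its gradients, and subtract their sum. The two laws become $\mathbb E\mathcal N_y$ and $\mathcal N_0$. By (7),
$$\|E_y-1\|_{L^4(\mathcal N_0)}^2\le e^{3\|y\|^2/\sigma^2}-1\le3\zeta\|y\|^2.$$
Minkowski's inequality, Lemma B.2 and joint convexity give
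$$\Psi_\tau^*(P,P^\circ)\le1+12\tau^2\zeta(K\gamma)^2.\tag{8}$$

**Removing the node from the pool.** If $u\notin S$, then $P^\circ=Q$. Otherwise put $N=|S|$ and $S'=S\setminus\{u\}$. Under $P^\circ$ and $Q$, the kept edges $e_1,\dots,e_\ell$ have the same law. Condition on them, and assume $\ell\ge1$, since otherwise the releases have the same law.

Choose $j\in[\ell]$ uniformly. Draw the sets $A_i$, $i\ne j$, disjointly from $S'$, and let $W$ be the rest of $S'$. Then $W$ is a uniform subset of size at least $N-kb\ge n/2$. The two samplers are obtained by completing the batch as follows.

- For $Q$, let $A_j$ be a uniform $k$-subset of $W$.
- For $P^\circ$, do the same with probability $1-\lambda$, where $\lambda=k\ell/N\le2kb/n$. Otherwise, let $A_j$ consist of $u$ and a uniform $(k-1)$-subset of $W$.

Let $\mu(W)$ and $\mu^u(W)$ be the means of $\varphi(\mathbf g_\Theta(e_j,A_j))$ for the draws without and with $u$. Condition on $j$ and on the other tuples and their gradients. Lemmas B.2 and B.3 bound the conditional value of $\Psi^*_\tau$ by
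$$1+7\tau^2\zeta\lambda^2\|\mu^u(W)-\mu(W)\|^2.$$

By Lemma B.1, each of $\mu(W)-\mu(S')$ and $\mu^u(W)-\mu^u(S')$ has mean squared norm at most $2k/n$. Also, $a_u(e_j)=(1-k/N)(\mu^u(S')-\mu(S'))$. Since $n\ge k^2$ and $N\ge2k$,
$$\mathbb E_W\|\mu^u(W)-\mu(W)\|^2\le12\big(\|a_u(e_j)\|^2+1/k\big).$$

Now average over $j$ and the kept edges. We have $\lambda^2/\ell\le k^2b/N^2$, each edge is kept with probability at most $\gamma$, and $\gamma m\le b$. Joint convexity gives
$$\Psi_\tau^*(P^\circ,Q)\le1+84\tau^2\zeta(kb/N)^2\big(I_u(\Theta,S)+1/k\big).\tag{9}$$

**Combining the two steps.** By Cauchy–Schwarz,
$$\Psi_\alpha(P\|Q)^2\le\Psi_{2\alpha}(P\|P^\circ)\,\Psi_{2\alpha-1}(P^\circ\|Q),$$
and likewise with $P$ and $Q$ exchanged. Hence (8) and (9) imply (2). ∎

## C Proof of Proposition 4.2

**Part (a).** Since $\|\xi_i\|\le1$, we have $0\le\|\frac1k\sum_i\xi_i\|^2\le Y\le1$. Given $(v,e,t)$, the $\xi_i$ are independent with mean $a_v(e)/2$. Hence $\mathbb E[Y\mid v]=r_v$, and the loop returns $v$ with probability $r_v/R$. Each round succeeds with probability at least $1/k$ and uses $2k$ gradients. The loop is entered with probability $1/2$, which gives the stated cost.

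**Part (b).** Put $N=|S|$ and $S'=S\setminus\{u\}$. Primes denote quantities computed on $(\mathcal G-u,S')$. The identity $Q(u)=P(u)$ holds by construction. We bound the changes in the projections, then in the rates, and then in the law.

**Stability of the projections.** Fix an iteration and an edge not incident to $u$, and let $v\in S'$. If $u\notin S$, then $a_v=a_v'$. Suppose $u\in S$.

Let $\mu,\mu^u$ be the feature means given $u\notin A$ and given $u\in A$. Let $\mu_v,\mu_v^u$ be the same means conditioned also on $v\in A$. Put $\pi=(k-1)/(N-1)\le k/N$. Then
$$a_v=(1-\pi)\mu_v+\pi\mu_v^u-\Big(1-\frac kN\Big)\mu-\frac kN\mu^u,\qquad a_v'=\mu_v-\mu.$$
Subtracting,
$$a_v-a_v'=\pi(\mu_v^u-\mu^u)-\pi(\mu_v-\mu)+\Big(\frac kN-\pi\Big)(\mu-\mu^u).$$
The last term has norm at most $2/N$. Apply Lemma B.1 on $S'$ with set sizes $k-1$ and $k$. It shows that $\sum_v\|\mu^u_v-\mu^u\|^2$ and $\sum_v\|\mu_v-\mu\|^2$ are both at most $1/\pi$. Therefore
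$$\|a_v-a'_v\|\le\frac{5k}N,\qquad\sum_{v\in S'}\|a_v-a_v'\|^2\le\Big(2\sqrt\pi+\frac2{\sqrt N}\Big)^2\le\frac{16k}N.\tag{10}$$
The second bound is smaller by a factor of order $k$ than the result of summing the first. This saving is what makes the audit affordable.

**Stability of the rates.** Let $\delta_v$ be the root mean square of $\|a_v-a_v'\|$ over the epoch and the padded edge list, with the edges at $u$ treated as blanks. The numbers $\delta_v$ also satisfy (10).

Write $\bar I_v=\bar I_v^\circ+\eta_v$, where $\eta_v$ is the contribution of the edges at $u$. From $K/m\le\sqrt k/n$ and (5),
$$\eta_v\le4\sqrt k/n,\qquad\sum_v\eta_v\le2/\sqrt k.$$
Minkowski's inequality gives $|(\bar I_v^\circ)^{1/2}-(\bar I_v')^{1/2}|\le\delta_v$. We have $\bar I_v'\le8r_v'$, and $\delta_v^2\le1/k\le r_v'$ by Assumption 4.1. Hence
$$|r_v-r_v'|\le\tfrac14\big[\delta_v\big(2(\bar I'_v)^{1/2}+\delta_v\big)+\eta_v\big]\le2\delta_v\sqrt{r_v'}+\eta_v/4.$$
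Using $r_v'\ge1/k$, we obtain
$$\sum_{v\in S'}\frac{(r_v-r_v')^2}{r_v'}=O\Big(\frac kn\Big),\qquad\max_{v\in S'}\Big|\frac{r_v}{r_v'}-1\Big|=O\Big(\frac{k^{3/2}}n\Big).\tag{11}$$

**Stability of the law.** Both $R$ and $R'$ are $\Theta(n/k)$. By Cauchy–Schwarz and (11),
$$|R-R'|\le1+\sqrt{R'\cdot O(k/n)}=O(1),$$
so $R'/R=1+O(k/n)$.

The ratio $U=P/Q$ equals $(r_v/r_v')(R'/R)$ at $v\in S'$. It equals 1 at $u$ if $u\in S$, and $(1-2P(u))^{-1}=1+O(k/n)$ at $\bot$. Since $Q(v)=r_v'/(2R')$, (11) gives
$$\mathbb E_Q(U-1)^2=O(k^2/n^2),\qquad\max|U-1|=O(k^{3/2}/n)\le\frac1{2\alpha}.$$
In (6) with $s=\alpha$, the factor $\max\{1,U^h\}$ is now at most 3. This proves (b). ∎

## D Proof of Theorem 4.2

**Part (b).** There are at most $\lfloor\beta k\rfloor L\lfloor n/k\rfloor\le\beta Ln$ audit calls. Each retirement takes at least $L$ strikes, so at most $\beta n$ nodes are retired. The cost follows from Proposition 4.2(a).

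Every pool on $\mathcal G$ has size between $3n/4$ and $2n$, which gives (U1) and (U2). A selected edge that competes with $h$ others is kept with probability $\min\{1,b/(h+1)\}\ge b/(b+h)$. Since $\mathbb Eh\le b$, Jensen's inequality shows that each edge is used with probability at least $\gamma/2$.

**Proof idea for part (a).** An epoch in which $u$ is exposed costs privacy, but it also tends to give $u$ strikes. We offset the two effects in one supermartingale.

**Notation.** Fix $\mathcal G$ and $u$. A *transcript* lists all releases and audit outcomes in order. Let $\mathbf P$ be its law on $\mathcal G$. Each prefix of a transcript determines the current parameter and a pool $S\subseteq\mathcal V$.

Define $\mathbf Q$ by running Algorithm 2 on $\mathcal G-u$ and relabeling $\bot$ as in Proposition 4.2(b). The relabeling probability is computed from $\mathcal G$ and the current prefix. These fictitious strikes only determine whether $u\in S$. The run itself uses $S\setminus\{u\}$, so its releases have their true law on $\mathcal G-u$. By post-processing, it suffices to bound $\Psi^*_\alpha(\mathbf P,\mathbf Q)$.

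We bound $\Psi_\alpha(\mathbf P\|\mathbf Q)$. Every estimate below also holds with the two laws exchanged. Set
$$w=8c_1\alpha^2\zeta\Big(\frac{kb}n\Big)^2\frac TJ,\qquad\theta=1-\frac{10w}L.$$
Since $J\ge(1+\beta k)/2$, we have $w\le16c_1\alpha^2\rho$. Thus $\theta\ge1/2$ when $c_0\ge320c_1$.

**The supermartingale.** Let $U_i$ be the likelihood ratio of the first $i$ entries. Let $Z_i$ be the number of strikes on $u$ among them, capped at $L$. Give each entry a charge determined by the preceding entries:

- A release is charged the right side of (2).
- An audit call is charged $c_2\alpha^2k^2/n^2-(1-\theta)\,p\,\mathbb 1\{Z_{i-1}<L\}$, where $p$ is its conditional probability of striking $u$.

Let $C_i$ be the sum of the first $i$ charges. We claim that $U_i^\alpha\theta^{Z_i}e^{-C_i}$ is a supermartingale under $\mathbf Q$.

For a release, this is Proposition 4.1(b). For an audit call with $Z_{i-1}=L$, it is Proposition 4.2(b). For any other call, $P(u)=Q(u)=p$, and so
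$$\mathbb E_Q\big[(P/Q)^\alpha\theta^{\mathbb 1\{\text{outcome}=u\}}\big]=\Psi_\alpha(P\|Q)-(1-\theta)p\le\exp\Big(\frac{c_2\alpha^2k^2}{n^2}-(1-\theta)p\Big).$$
This proves the claim.

**Bounding the total charge.** Consider an epoch with $u\in S$. The exposure terms of its charges sum to
$$c_1\alpha^2\zeta\Big(\frac{kb}n\Big)^2\frac TJ\Big(\bar I_u+\frac1k\Big)\le w\,r_u,$$
by (3). Suppose $u$ is still in the pool in the next epoch. Then $Z<L$ throughout the audit in between, and the negative charges of that audit have total size
$$(1-\theta)\,L\Big\lfloor\frac nk\Big\rfloor\frac{r_u}{2R}\ \ge\ 10w\cdot\frac n{2k}\cdot\frac{k\,r_u}{5n}=w\,r_u.$$
Hence the exposure terms are offset in every epoch except the last one that $u$ spends in the pool. That epoch contributes at most $w$. On every transcript, the total charge is therefore at most
$$\bar C=c_1\alpha^2\zeta T(K\gamma)^2+w+c_2\alpha^2L\beta k^2/n.$$

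**The explicit bound.** We always have $\theta^{Z_i}\ge\theta^L\ge e^{-20w}$. The supermartingale starts at 1, so
$$\log\Psi_\alpha(\mathbf P\|\mathbf Q)\le\bar C+20w.$$
Since $(K\gamma)^2\le k(b/n)^2$ and $1+\beta k\le k$, we have $\zeta T(K\gamma)^2\le\rho$. Dividing by $\alpha-1\ge\alpha/2$ proves (a).

**Part (c).** Fix $v$. Let $p_i$ be the conditional probability that call $i$ strikes $v$, and let $Z$ be its total number of strikes. Since $1+2p_i\le e^{2p_i}$,
$$\mathbb E\big[3^Ze^{-2\sum_ip_i}\big]\le1.$$
If $\sum\bar I_v\le1$, then (3) and $|S|\ge3n/4$ give
$$\sum_ip_i\le\frac{2L}3\sum r_v\le\frac{2L}3\Big(\beta+\frac14\Big)\le\frac L3.$$
If $v$ is also retired, the variable inside the expectation is at least $e^{L(\log3-2/3)}\ge e^{0.4L}$. Markov's inequality and a union bound over at most $2n$ nodes finish the proof. ∎

## E Limitations and Future Works

The bounds match for a fixed Rényi order and $k=O(\sqrt n)$. We do not determine the optimal dependence on $\alpha$, or the answer for larger $k$. For samplers that violate (U2), the bounds match only for constant $\beta$. The degree bound is a promise on the input, and $\gamma$ is public.

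Retiring influential negatives changes the training objective. Theorem 4.1 shows that some such change is necessary, but we prove no bound on downstream accuracy and report no experiments. The constants are not optimized, and we claim no numerical gain at small values such as $k=4$.
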